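\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Linear Convergence for GAN Inversion-based Reverse Engineering of Deceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An adversarial example can be split into a clean signal and an attack by fitting a generative model to the first and a dictionary to the second. Thaker, Giampouras and Vidal proved that gradient descent solves this non-convex problem at a linear rate when an error bound holds along its trajectory. Their proof rests on an almost co-coercivity lemma and a second lemma that controls its remainder. In this paper, we prove their theorem in a few lines and with no lemmas. Averaging the Hessian between the iterate and the solution reduces the theorem to {\it evaluating one parabola at two points}. The proof covers every step size allowed by the original statement and gives a slightly better rate. A different choice of parabola shows that the lower bound on the step size can be dropped.
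\end{abstract}

\section{Introduction}

Given an attacked input $x' = x + \delta$, the {\it Reverse Engineering of Deceptions (RED)} problem asks for both the clean signal $x$ and the kind of attack that produced $\delta$. In \cite{thaker2022}, both parts are represented in dictionaries. Thaker, Giampouras and Vidal \cite{thaker2023} keep the attack dictionary but take $x$ from the range of a Generative Adversarial Network (GAN), which makes the fitting problem non-convex. Their main theorem \cite[Theorem 3]{thaker2023} states that, under a local error bound, every gradient step still shrinks the distance to the solution by an explicit factor.

{\bf Challenges.} The obstacle is negative curvature. A gradient step of length $\eta$ stretches a direction of curvature $-\eps$ by the factor $1+\eta\eps$, so the gradient map is not a contraction. The error bound says that the gradient is large, but says nothing about where it points. In \cite{thaker2023}, the direction is controlled by a chain of estimates on auxiliary functions. This raises the following question:

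\begin{tcolorbox}[width=\linewidth, sharp corners=all, colback=white!95!black]
{\it Can the rate of \cite{thaker2023} be read directly from the two ends of the spectrum of the Hessian?}
\end{tcolorbox}

{\bf Contributions.} We show that it can. The next error and the current gradient are images of the current error under two polynomials in one symmetric matrix. A weighted sum of their squared norms is therefore governed by a scalar polynomial. This observation gives the following results:

\begin{itemize}[leftmargin=*]
\item {\it A Short Proof at Full Strength.} We prove the main theorem of \cite{thaker2023} using only the fundamental theorem of calculus and the diagonalization of a symmetric matrix (Theorem \ref{thm:main}). The term $4\eta\eps$ in the rate improves to $3\eta\eps$, and the Hessian needs to be bounded only between the iterates and the solution.
\item {\it Convergence for Small Steps.} With a different weight in the sum, the same argument allows arbitrarily small steps and a smaller error bound parameter (Theorem \ref{thm:small}).
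\end{itemize}

\section{Related Work}

{\bf Almost Co-coercivity.} The only earlier proof of the theorem that we know is the one in \cite{thaker2023}. It adapts a lemma of Richards and Kuzborskij \cite[Lemma 5]{richards2021}; see also \cite{rabbat2021}. That lemma in turn follows the standard proof of co-coercivity for convex functions \cite{nesterov2004}. Rotaru, Glineur and Patrinos \cite{rotaru2022} give exact interpolation inequalities for smooth functions with bounded negative curvature.

{\bf Averaged Hessians.} Writing the gradient as an averaged Hessian times the error is a classical device, which we take from Polyak's analysis of strongly convex functions \cite[Section 1.4]{polyak1987}. There it bounds the Lipschitz constant of the gradient step. For weakly convex losses, the same kind of bound limits how much a step can expand distances \cite{taheri2023}, but does not by itself give contraction.

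{\bf Error Bounds.} Error bounds are a standard route to linear rates \cite{karimi2016}. Closest to our setting, Luke, Thao and Tam \cite{luke2018} show that an error bound can outweigh the expansion of an {\it almost averaged} map. The estimate behind \eqref{eq:key} below is an almost averaging inequality in their sense \cite[Proposition 2.4]{luke2018}, and we claim no novelty for this general principle. Our contribution is the short derivation of such an inequality with the constants required by \cite{thaker2023}.

\section{Problem Formulation}

We use the model of \cite{thaker2023}. Let $G(z) = \sigma(W_L\,\sigma(\cdots \sigma(W_1 z)))$ be a generator with fixed weights and entrywise activation $\sigma$, and let $D_a$ be the attack dictionary. The latent code and the attack coefficients are collected in one vector $w = (z, c_a)$, and all vector norms are Euclidean. The unregularized RED loss is
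\begin{equation}
f(w) = \norm{x' - G(z) - D_a c_a}^2 .
\end{equation}
The instance is realizable: $x' = G(z^*) + D_a c_a^*$ for some $w^* = (z^*, c_a^*)$. Thus $w^*$ is a global minimizer and $\nabla f(w^*) = 0$.

The method analyzed in \cite{thaker2023} updates $z$ and $c_a$ using partial gradients that are both evaluated at $(z^k, c_a^k)$. In our notation it reads
\begin{equation} \label{eq:gd}
w^{k+1} = w^k - \eta \nabla f(w^k).
\end{equation}
We write $\Delta^k = w^k - w^*$, so that $\norm{\Delta^k}^2 = \norm{z^k - z^*}^2 + \norm{c_a^k - c_a^*}^2$. We take $\Delta^0 \neq 0$, since otherwise every iterate equals $w^*$.

\section{Main Results: Linear Convergence for RED}

In this section, we state the theorem of \cite{thaker2023}, explain the idea of the new proof, and then give a variant for small steps.

\subsection{The Unregularized RED Problem}

The following three assumptions are in force throughout this section.

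\begin{assumption}[Activation Function] \label{ass:act}
The activation $\sigma$, and hence $f$, is twice differentiable.
\end{assumption}

\begin{assumption}[Local Error Bound] \label{ass:eb}
For some $\mu > 0$, every iterate satisfies $\norm{\nabla f(w^k)} \geq \mu \norm{\Delta^k}$.
\end{assumption}

\begin{assumption}[Curvature] \label{ass:curv}
For some $\rho, \eps > 0$, the eigenvalues of $\nabla^2 f$ lie in $[-\eps, \rho]$ at every point of every segment $[w^*, w^k]$.
\end{assumption}

In \cite{thaker2023}, $\rho$ and $-\eps$ are the extreme eigenvalues of the Hessian of the loss, so Assumption \ref{ass:curv} holds there by definition.

\begin{theorem}[{\cite[Theorem 3]{thaker2023}}, with a smaller factor] \label{thm:main}
Let $9\mu^2 > 32\rho\eps$, and let the step size obey
\[
\eta \leq \min\left\{\frac{1}{4\eps}, \frac{3}{2\rho}\right\}, \qquad
\eta_- < \eta < \eta_+, \qquad \text{where} \quad
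\eta_\pm = \frac{3\mu^2 \pm \sqrt{9\mu^4 - 32\mu^2\rho\eps}}{4\mu^2\rho}.
\]
Then the number
\[
q = 1 - 4\eta^2\mu^2\left(\frac34 - \frac{\eta\rho}{2}\right) + 4\eta\eps
\]
lies in $(0,1)$, and for all $k \geq 0$,
\begin{equation} \label{eq:rate}
\norm{\Delta^{k+1}}^2 \leq (q - \eta\eps)\norm{\Delta^k}^2 \leq q \norm{\Delta^k}^2 .
\end{equation}
In particular, $(z^k, c_a^k)$ converges linearly to $(z^*, c_a^*)$.
\end{theorem}

The factor $q$ is exactly the rate of \cite{thaker2023}. The condition $9\mu^2 > 32\rho\eps$ says that $\eta_\pm$ are real and distinct, and is abbreviated there as $\mu \gtrsim \sqrt{\rho\eps}$.

The complete proof is in Appendix \ref{app:main}. Its idea is to estimate $\norm{\Delta^{k+1}}^2 + b\norm{\nabla f(w^k)}^2$ as a whole, where $-b$ is the coefficient of $\mu^2$ in $q$. Along an eigenvector of the averaged Hessian with eigenvalue $t$, this sum is the squared error multiplied by
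\[
p(t) = (1 - \eta t)^2 + b t^2 .
\]
Each hypothesis on the step size then has one job. The bound $\eta \leq 3/(2\rho)$ makes $b$ nonnegative, the bound $\eta \leq 1/(4\eps)$ controls $p(-\eps)$, and the interval $(\eta_-, \eta_+)$ expresses $q < 1$.

\subsection{Removing the Lower Bound on the Step Size}

The requirement $\eta > \eta_-$ is attributed in \cite{thaker2023} to almost co-coercivity. It disappears if we choose $b$ so that $p(-\eps) = p(\rho)$.

\begin{theorem} \label{thm:small}
Let $\rho > \eps$ and $\mu^2 > \rho\eps$, and put $\nu = (\mu^2 - \rho\eps)/(\rho - \eps)$. If $0 < \eta < 2\nu/\mu^2$, then for all $k \geq 0$,
\begin{equation}
\norm{\Delta^{k+1}}^2 \leq (1 - 2\eta\nu + \eta^2\mu^2)\norm{\Delta^k}^2 ,
\end{equation}
and this factor is less than $1$.
\end{theorem}

The proof is in Appendix \ref{app:small}. Theorem \ref{thm:main} does not depend on it.

\section{Consequences for the GAN Inversion Problem}

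Our proofs apply to any twice differentiable $f$ with $\nabla f(w^*) = 0$ that satisfies Assumptions \ref{ass:eb} and \ref{ass:curv}. Dropping the variable $c_a$ therefore recovers \cite[Theorem 6]{thaker2023}.

\begin{corollary}[GAN Inversion]
Let $x = G(z^*)$, $w = z$ and $f(z) = \norm{x - G(z)}^2$. Under Assumptions \ref{ass:act}--\ref{ass:curv}, Theorems \ref{thm:main} and \ref{thm:small} hold with $\Delta^k = z^k - z^*$.
\end{corollary}

\subsection{Comparison to Existing Proofs}

The proof in \cite[Appendix A.1]{thaker2023} expands $\norm{\Delta^{k+1}}^2$ and must then bound the cross term $\langle \nabla f(w^k), \Delta^k \rangle$. Its Lemma 8 does so by forming two linear perturbations of $f$. Each is bounded above by the descent lemma and below through a further auxiliary convex function. This leaves a remainder involving $\Delta^{k+1}$, which its Lemma 9 controls by applying Lemma 8 again. Our proof never isolates the cross term, so none of these steps arises. It uses no function values at all.

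Another possible route starts from the inequality
\begin{equation} \label{eq:interp}
(\rho - \eps)\langle \nabla f(w^k), \Delta^k \rangle \geq \norm{\nabla f(w^k)}^2 - \rho\eps\norm{\Delta^k}^2 .
\end{equation}
Under global curvature bounds, this is co-coercivity \cite{nesterov2004} applied to $f + \frac{\eps}{2}\norm{\cdot}^2$, or the sum of two interpolation inequalities from \cite[Theorem 3.1]{rotaru2022}. In that setting, Theorem \ref{thm:small} is also a direct consequence of this known inequality. As a route to Theorem \ref{thm:main}, however, it imports co-coercivity, whose usual proof is the same argument with two perturbed functions. One must then settle the sign of $\rho - \eps$ and compare the resulting factor with $q$. Our proof needs none of these three steps.

Working only on the segments $[w^*, w^k]$ also suits the RED loss. For fixed $z$, its Hessian is affine in $c_a$, so it can be globally bounded only if it does not depend on $c_a$.

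\section{Conclusion}

We derived the main convergence theorem of \cite{thaker2023} from the values of one parabola at the two ends of the Hessian spectrum. The argument improves the rate slightly and extends to small steps. As in \cite{thaker2023}, the local error bound remains a hypothesis. The separate result of that paper on the regularized problem rests on a proximal Polyak--{\L}ojasiewicz condition and is not treated here.

\begin{thebibliography}{99}

\bibitem{karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition.
In {\it ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{luke2018}
D.~R. Luke, N.~H. Thao, and M.~K. Tam.
Quantitative convergence analysis of iterated expansive, set-valued mappings.
{\it Mathematics of Operations Research}, 43(4), 2018. Numbering as in arXiv:1605.05725.

\bibitem{nesterov2004}
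Y.~Nesterov.
{\it Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{polyak1987}
B.~T. Polyak.
{\it Introduction to Optimization}.
Optimization Software, 1987.

\bibitem{richards2021}
D.~Richards and I.~Kuzborskij.
Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel.
In {\it NeurIPS}, 2021. arXiv:2107.12723.

\bibitem{rabbat2021}
D.~Richards and M.~Rabbat.
Learning with gradient descent and weakly convex losses.
In {\it AISTATS}, 2021. arXiv:2101.04968.

\bibitem{rotaru2022}
T.~Rotaru, F.~Glineur, and P.~Patrinos.
Tight convergence rates of the gradient method on smooth hypoconvex functions.
arXiv:2203.00775, 2022.

\bibitem{taheri2023}
H.~Taheri and C.~Thrampoulidis.
Generalization and stability of interpolating neural networks with minimal width.
arXiv:2302.09235, 2023.

\bibitem{thaker2022}
D.~Thaker, P.~Giampouras, and R.~Vidal.
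Reverse engineering $\ell_p$ attacks: A block-sparse optimization approach with recovery guarantees.
In {\it ICML}, 2022.

\bibitem{thaker2023}
D.~Thaker, P.~Giampouras, and R.~Vidal.
A linearly convergent GAN inversion-based algorithm for reverse engineering of deceptions.
arXiv:2306.04756, 2023.

\end{thebibliography}

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
Fix $k$ and let $H = \int_0^1 \nabla^2 f(w^* + s\Delta^k)\,ds$. This matrix is symmetric, and $-\eps I \preceq H \preceq \rho I$ by Assumption \ref{ass:curv}. Since $\nabla f(w^*) = 0$, the fundamental theorem of calculus\footnote{The Hessian need not be continuous. The map $s \mapsto \nabla f(w^* + s\Delta^k)$ has a bounded derivative on $[0,1]$, so it is Lipschitz, and the formula holds with the Lebesgue integral.} gives $\nabla f(w^k) = H\Delta^k$, and hence $\Delta^{k+1} = (I - \eta H)\Delta^k$.

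For $b \geq 0$, let $p(t) = (1 - \eta t)^2 + bt^2$. Then
\begin{equation} \label{eq:key}
\begin{aligned}
\norm{\Delta^{k+1}}^2 + b\mu^2\norm{\Delta^k}^2
&\leq \norm{(I - \eta H)\Delta^k}^2 + b\norm{H\Delta^k}^2 \\
&= \langle \Delta^k, p(H)\Delta^k \rangle
\;\leq\; \max\{p(-\eps), p(\rho)\}\,\norm{\Delta^k}^2 .
\end{aligned}
\end{equation}
The first inequality is the error bound. The second holds because the eigenvalues of $p(H)$ are values of the convex function $p$ on $[-\eps, \rho]$.

Take $b = \eta^2(3 - 2\eta\rho)$, so that $0 \leq b \leq 3\eta^2$ and $q = 1 + 4\eta\eps - b\mu^2$. Since $4\eta\eps \leq 1$,
\[
p(\rho) = 1 - 2\eta\rho(1 - \eta\rho)^2 \leq 1,
\qquad
p(-\eps) \leq 1 + 2\eta\eps + 4\eta^2\eps^2 \leq 1 + 3\eta\eps .
\]
Substituting these into \eqref{eq:key} gives \eqref{eq:rate}.

Finally, $q - 1 = \eta\,(2\mu^2\rho\eta^2 - 3\mu^2\eta + 4\eps)$ is negative because the quadratic in parentheses has the roots $0 < \eta_- < \eta_+$. Since $\Delta^0 \neq 0$, \eqref{eq:rate} at $k = 0$ forces $q \geq \eta\eps > 0$.
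\end{proof}

\subsection{Proof of Theorem \ref{thm:small}} \label{app:small}

\begin{proof}
Inequality \eqref{eq:key} holds for every $\eta$ and every $b \geq 0$. Take $b = 2\eta/(\rho - \eps) - \eta^2$, which is positive because $0 < \eta < 2\nu/\mu^2 < 2/(\rho - \eps)$. Then
\[
p(t) = 1 + \frac{2\eta\, t\,(t - \rho + \eps)}{\rho - \eps},
\qquad \text{so} \qquad
p(-\eps) = p(\rho) = 1 + \frac{2\eta\rho\eps}{\rho - \eps}.
\]
Subtracting $b\mu^2$ leaves $1 - 2\eta\nu + \eta^2\mu^2$, which is less than $1$ for $0 < \eta < 2\nu/\mu^2$.
\end{proof}

\end{document}
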